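# Privatize Once, Join Later: Near-Optimal Differentially Private Synopses for Every Finite Model Class

Claude

*Autonomous unpublished manuscript*

## Abstract

Private data search platforms let a provider privatize its table once, and then score models over joins with tables that arrive later. Saibot showed that noisy per-key moments do this well for linear regression. Which other models can such a release support, and how accurately?

We answer this for every finite class $H$ of bounded functions on a finite domain $U$. The table has at most $n$ rows and one join key with $d\le n$ public values. The budget satisfies $1/n\le\epsilon\le1$ and $0<\delta\le1/(100n^2)$, and requests do not depend on the published noise. We prove that the smallest worst-case root-mean-square error of a join score equals an explicit quantity $\Gamma$, up to factors polylogarithmic in $n,|U|,|H|,1/\delta$. This quantity is the cost of splitting $H$ into three parts, with small factorization, $L_2$ and $L_1$ norms. Our Adaptive Factorized Mechanism (AFM) learns such a split privately, in time polynomial in $n,|U|,|H|,\log(1/\delta)$. Conversely, we extract a split from every accurate synopsis.

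We compute $\Gamma$ exactly for decision trees, and up to a logarithm for halfspaces on a fine grid in fixed dimension. We also give a class on which AFM has error $\tilde O(n^{3/4}/\sqrt\epsilon)$, while every mechanism that treats keys separately has error $\Omega(n)$.

## 1 Introduction

A data search platform helps a requester find tables that improve a model when joined with the requester's data. Sensitive tables make this hard, because a search evaluates many candidates and each evaluation can consume privacy budget. Saibot, by Huang et al. [1], avoids the repeated cost. Each provider runs the Factorized Privacy Mechanism (FPM), which publishes noisy sums of monomials for each join key. An untrusted platform then reuses these sums for every request.

Huang et al. ask whether a single differentially private (DP) representation can be universally useful. They analyze linear regression, and leave random forests and synopses for more complex models to future work.

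Existing theory does not settle their question. Mechanisms for the global model can answer very rich workloads [11], but the curator must hold both sides of the join. Query release in the non-interactive local model has been characterized [7], but a provider can do more because it sees its whole table. Between these models, tight bounds are known for particular statistics, such as inner products, correlations and covariances [3, 4, 5].

What is the best that a one-time release can do for an arbitrary model class? *Our main observation is that a provider has only three useful options.* It can publish noisy sums of features for each key, publish synthetic data for each key, or ignore rare events. Up to logarithmic factors, an optimal synopsis splits each model into three parts and applies one option to each. The split may depend on the table, so it must itself be learned privately.

We work with finite classes and domains, one join key, approximate DP, and worst-case root-mean-square (RMS) error. Section 2.3 gives the parameter ranges. In this setting we contribute the following.

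- We characterize the optimal error for every class, row count and key count, up to polylogarithmic factors (Theorem 1). To our knowledge, this is the first such result for one-time joinable synopses.
- We design AFM, which attains the bound. Like FPM, it publishes per-key annotations that can be added and multiplied (Theorem 2).
- We show that learning the split is necessary. FPM with any fixed features can have linear error where AFM has sublinear error (Proposition 3).
- We extend the bounds to a fixed number of private tables sharing the key. They remain nearly tight when, in all tables but one, the noise per key is at most the number of rows per key (Theorem 4).
- We prove a lower bound against arbitrary synopses and decoders (Theorem 5), and apply it to forests and linear classifiers (Corollaries 6 and 7).

**Note:** The body gives proof sketches. Complete proofs are in Appendices A–D.

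## 2 Private Joinable Synopses

We first define the scores that a platform needs, then review DP and state the problem.

### 2.1 Non-Private Join Scores

**Data Model.** A table $R$ is a multiset of at most $n$ rows $(j,x)$. The join key $j$ lies in $[d]$, and the remaining attributes $x$ lie in a finite set $U$. Let $R_j$ be the multiset of values with key $j$, and write $f(R_j)=\sum_{x\in R_j}f(x)$. A primary-key join has $d=n$ and at most one row per key. Smaller $d$ allows many rows per key.

**Machine Learning.** A model class is a finite set $H$ of functions $U\to[-1,1]$, scaled so that $\max_{h,x}|h(x)|=1$. Its matrix is $W=(h(x))_{h\in H,x\in U}$. A request is a vector $y\in[-1,1]^d$ of rescaled per-key aggregates of the requester's table. The *join score* is
$$Q_{h,y}(R)=\sum_{j=1}^d y_j\,h(R_j).$$

**Example 1.** A requester has a label $y_j=\pm1$ for each school, and a provider has student records keyed by school. For a $\pm1$-valued classifier $h$, the score is the number of correct predictions on the join minus the number of wrong ones. If $H$ consists of monomials, the scores are the cross-moments used by Saibot.

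### 2.2 Differential Privacy Primer

Two tables are neighbours if they differ by adding or removing a row. A mechanism $M$ is $(\epsilon,\delta)$-DP if
$$\Pr[M(R)\in E]\le e^\epsilon\Pr[M(R')\in E]+\delta$$
for all neighbours and all events $E$. We use the following standard facts [10].

**Composition.** Budgets add under adaptive composition. Post-processing is free, and running a mechanism separately on each key costs its budget only once. Tables that differ by $r\le1/\epsilon$ rows satisfy the DP inequality with parameters $(r\epsilon,3r\delta)$.

**Gaussian Mechanism.** For $\epsilon<1$, a vector of $\ell_2$-sensitivity 1 becomes $(\epsilon,\delta)$-DP after adding $\mathcal N(0,\sigma^2I)$ with $\sigma>\sqrt{2\ln(1.25/\delta)}/\epsilon$.

**Exponential Selection.** To *select with parameter $\eta$* is to sample a candidate with probability proportional to $\exp(\eta\cdot\text{score})$. With $K$ candidates, the selected score is more than $\Delta$ below the best with probability at most $Ke^{-\eta\Delta}$.

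### 2.3 Private Join Scores

**Trust Model.** As in [1], individuals trust only their own provider, and the key domain is public. The provider publishes one synopsis $Z=M(R)$ without seeing any request. We let the platform know $y$ exactly until Section 3.5, where the requester is private too.

**Problem 1 (Joinable Synopsis).** Find an $(\epsilon,\delta)$-DP mechanism $M$ and a decoder $a$ that minimize
$$\sup_{R,h,y}\ \Big(\mathbb E\,\big(a(M(R),h,y)-Q_{h,y}(R)\big)^2\Big)^{1/2}.$$
We denote the infimum by $\mathrm{Opt}$.

**Parameters.** Throughout the paper,
$$1\le d\le n,\qquad \frac1n\le\epsilon\le1,\qquad 0<\delta\le\frac1{100n^2},\qquad L=\ln\frac{n|U||H|}{\delta}.$$
The notations $\tilde O$ and $\tilde\Theta$ hide powers of $L$.

A request may be correlated with the table in any way, but it does not depend on the mechanism's coins. Neither usual error measure for query release captures this. For a primary-key join, accuracy for all $y$ at once would reveal which keys are present. Accuracy on average over $y$ is too weak: always answering zero gives error $\sqrt n$, yet misses every correlated request.

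## 3 Adaptive Factorized Mechanism

We start from the three options available to a provider, define their combined cost, and then present the mechanism.

### 3.1 Factorization Primer

For a matrix $F$ with rows $F_h$, the factorization norm is
$$\gamma_2(F)=\min\Big\{\max_h\|\theta_h\|_2:\ F_h(x)=\langle\theta_h,\varphi(x)\rangle,\ \|\varphi(x)\|_2\le1\Big\}.$$
It can be computed by semidefinite programming [7]. For a distribution $\mu$ on $U$, write $\|\cdot\|_{p,\mu}$ for the $L_p(\mu)$ norm. If the values in the table follow $\mu$, the three options have roughly the following costs.

- **Features.** Publish $\varphi(R_j)$ with Gaussian noise, as FPM does for monomials. Errors cancel across keys, so a matrix $F$ costs $\sqrt d\,\gamma_2(F)/\epsilon$.
- **Synthetic data.** Fit a private histogram to each $R_j$. This works for any matrix $D$, but the errors may add up across keys. The cost is $\sqrt{nd/\epsilon}\,\|D_h\|_{2,\mu}$.
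- **Omission.** Answer zero for a matrix $S$. The cost is $n\|S_h\|_{1,\mu}$.

### 3.2 Split Cost

**Definition 1 (Split Cost).** The cost of a split $W=F+D+S$ under $\mu$ is
$$\frac{\sqrt d}{\epsilon}\,\gamma_2(F)+\max_{h\in H}\left(\sqrt{\frac{nd}{\epsilon}}\,\|D_h\|_{2,\mu}+n\|S_h\|_{1,\mu}\right).$$
Let $\Gamma(\mu)$ be the minimum cost, and let $\Gamma=\sup_\mu\Gamma(\mu)$.

For fixed $\mu$ this is a semidefinite program. Taking $S=W$ gives $\Gamma\le n$. Taking $\mu$ to be a point where some $|h|$ equals 1 gives $\Gamma\ge\min\{\sqrt d/\epsilon,n\}\ge1/\epsilon$.

**Theorem 1 (Optimal Error).** *There is an absolute constant $C$ such that, for every model class and all parameters as in Section 2.3,*
$$\frac{\Gamma}{88\min\{n/d,\ \ln(8d)\}}\ \le\ \mathrm{Opt}\ \le\ C\,L^{7/2}\,\Gamma .$$

The upper bound is Theorem 2, and the lower bound is Theorem 5.

### 3.3 AFM Mechanism

A split that is good for one distribution can be poor for another. The provider cannot simply publish the best split for its own table, because that split may reveal rows. AFM therefore proposes splits using only public information, and uses the table to decide where each proposal is safe.

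**Algorithms.** Put $\eta_1=\epsilon/(48L)$, $\eta_2=\epsilon/(144L^{3/2})$ and $\Delta_i=4L/\eta_i$.

> **Algorithm 1: LearnSplit$(R)$**
>
> Set $V=U$. While $V\neq\emptyset$:
>
> 1. Let $\mu$ be uniform on $V$. Compute a split, with its factorization, of cost at most $\Gamma(\mu)+1$. Let $\alpha$ be the larger of this cost and $1/\epsilon$, and let $\tau=\epsilon\alpha/d$.
> 2. Move every entry of $D$ with magnitude above $\tau$ into $S$. Put $f_h=(D_h^2/\tau+|S_h|)/(4\epsilon\alpha)$.
> 3. Set $g=1$ on $V$. Repeat $\lfloor\epsilon n\rfloor$ times: select $h\in H$ with parameter $\eta_1$ and score $\sum_{(j,x)\in R,\,x\in V}g(x)f_h(x)$, then replace $g$ by $g(1-f_h)$.
> 4. Keep the current split on the columns $G=\{x\in V:g(x)\ge1/2\}$, and remove $G$ from $V$.
>
> Return the assembled split and the largest $\tau$ used.

The second routine takes a histogram $X$ of at most $n$ values. It also takes a family $\mathcal F$ of functions $U\to[-\frac12,\frac12]$ that is closed under negation.

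> **Algorithm 2: FitResidual$(X,\mathcal F)$**
>
> Set $V=U$ and $\hat X=0$. Repeat $1+\lfloor\log_2n\rfloor$ times:
>
> 1. Set $A=V$. Set $w=1/|U|$ and $c=0$ on $A$.
> 2. Up to $\lfloor nL\rfloor+1$ times, select from $\mathcal F\cup\{\mathrm{stop}\}$ with parameter $\eta_2$. The score of stop is $2\Delta_2$, and the score of $f$ is
> $$\sum_{x\in A}\big[X(x)\big(f(x)-2f(x)^2\big)-w(x)f(x)\big].$$
> On stop, go to step 3. Otherwise set $w\leftarrow w(1+f)$ and $c\leftarrow c+f^2$ on $A$, and remove from $A$ every $x$ with $c(x)>2L$.
> 3. Set $\hat X=w$ on $A$, and remove $A$ from $V$.
>
> Return $\hat X$.

> **Algorithm 3: AFM$(R)$**
>
> 1. Run LearnSplit to obtain $F,D,S,\tau$, with $F_h=\langle\theta_h,\varphi\rangle$ and $\|\varphi(x)\|_2\le1$.
> 2. For each key, compute $\hat R_j=\text{FitResidual}(R_j,\{\pm D_h/(2\tau):h\in H\})$.
> 3. For each key, compute $\tilde\varphi_j=\varphi(R_j)+\mathcal N(0,\sigma^2I)$ with $\sigma=6\sqrt L/\epsilon$.
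>
> Publish the annotations $\hat h_j=\langle\theta_h,\tilde\varphi_j\rangle+D_h(\hat R_j)$. The decoder returns $\sum_jy_j\hat h_j$, clipped to $[-n,n]$.

AFM never needs to know $\Gamma$.

**Theorem 2.** *AFM is $(\epsilon,\delta)$-DP and uses $\mathrm{poly}(n,|U|,|H|,L)$ arithmetic and sampling operations. Its annotations have the form $\hat h_j=h(R_j)+\beta_j(h)+\nu_j(h)$, where:*

1. *With probability at least $1-\delta$, $\max_h\sum_j|\beta_j(h)|=O(L^{7/2}\Gamma)$.*
2. *Given steps 1 and 2, the variables $\nu_1(h),\dots,\nu_d(h)$ are independent centered Gaussians with standard deviation $O(L\Gamma/\sqrt d)$.*

*For each fixed request, all $|H|$ scores have error $O(L^{7/2}\Gamma)$ with probability at least $1-2\delta$. The RMS error is also $O(L^{7/2}\Gamma)$.*

*Proof Sketch.* In LearnSplit, $f_h(x)$ measures the harm of using the proposal at $x$. The inner loop discounts the values responsible for large harm on the actual table. The proposal is good for the uniform distribution on $V$, so the loop can reject at most half of $V$. There are therefore $O(L)$ rounds.

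FitResidual answers each $f$ with error $2f^2(X)+\tilde O(1/\epsilon)$. The choice of $\tau$ makes both terms sum to $\tilde O(\Gamma)$ over the keys. Both routines make many selections, but the squared influence of any one row totals only $O(L^2)$, which gives privacy. See Appendix A. ∎

### 3.4 Comparison with Other Mechanisms

Call a mechanism *key-by-key* if it runs an $(\epsilon,\delta)$-DP algorithm independently on each $R_j$. These algorithms may be chosen using public randomness. This covers FPM with any features fixed in advance, and the non-interactive local model.

**Proposition 3.** *Let $d=n$, let $q\in[100n^2,200n^2]$ be prime, and let $H$ be the indicators of lines in $U=\mathbb F_q^2$. AFM has RMS error $\tilde O(n^{3/4}/\sqrt\epsilon)$. Every key-by-key mechanism has RMS error greater than $n/10$.*

The proof is in Appendix C. Feldman [15] used lines to separate fixed-distribution from distribution-free statistical query learning, and we adapt his example.

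**Remark.** If $\gamma_2(W)=O(1)$, as for low-order moments of unit-norm rows, then $\Gamma=\Theta(\min\{\sqrt d/\epsilon,n\})$. Fixed features are therefore nearly optimal for the statistics that Saibot uses.

### 3.5 Differentially Private Data Search Platform

**Search.** Providers run AFM once, and a union adds their annotations. For any $N$ fixed pairs of a request and a candidate table, all scores meet the bound of Theorem 2 with probability at least $1-2N\delta$. The candidate and model with the highest estimate are then within twice the largest error of the best.

**Private Requesters.** A join of private tables multiplies their annotations. Suppose that $R^1,\dots,R^k$ share the key, and that $R^i$ has at most $b_i$ rows per key. Table $i$ has its own class $H_i$ and budget $(\epsilon_i,\delta)$, satisfying Section 2.3 with $n_i=b_id$. Let $\Gamma_i$ be its split cost, and put $\rho_i=\Gamma_i/b_i$ and $P=\prod_ib_i$. Order the tables so that $\rho_1$ is largest, and take the largest $L$.

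**Theorem 4.** *Fix $k$, and let each owner independently publish one synopsis. The optimal worst-case RMS error for $\sum_j\prod_ih_i(R^i_j)$, with $h_i\in H_i$, lies between*
$$\Omega\!\left(\frac{P\rho_1}{\ln(8d)}\right)\qquad\text{and}\qquad O_k\big(L^{(3k+4)/2}\big)\,P\rho_1\prod_{i\ge2}\Big(1+\frac{\rho_i}{\sqrt d}\Big).$$

The proof is in Appendix C. The bounds match up to powers of $L$ when $\rho_i=\tilde O(\sqrt d)$ for all $i\ge2$. This includes a provider with an arbitrary class joined with a requester that has one bounded label and constant $\epsilon$.

## 4 Diving Deep Into Optimality

A synopsis need not consist of annotations, and its decoder may be biased and nonlinear. We now show that this freedom gains at most a logarithmic factor over the split cost.

**Theorem 5 (Every Synopsis Yields a Split).** *Let $T=\min\{n/d,\ln(8d)\}$. Suppose that an $(\epsilon,\delta)$-DP synopsis has RMS error at most $\alpha$ for all $h\in H$, all $y\in\{\pm1\}^d$, and all tables with at most $n/d$ rows per key. Then $\Gamma\le88\,T\alpha$.*

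*Proof Sketch.* Fix $\mu$ and draw a random table from it. Inserting a value $x$ changes the density of the synopsis by a factor close to 1. We use this change as the feature vector $\varphi(x)$, and privacy bounds its length.

Suppose that some $h$ is poorly approximated by short linear combinations of these features. By duality, there is a test function $\Psi$ that correlates with $h$ and barely correlates with $\varphi$. We gradually bias each $y_j$ towards the sum of $\Psi$ over key $j$. This raises the true score, so an accurate decoder must follow.

The decoder can follow only through the correlation between $\Psi$ and $\varphi$. Bessel's inequality bounds the total squared response of its error to the $d$ coordinates of $y$ by $O(\alpha^2)$. This gives the factor $\sqrt d$ in Definition 1, and shows that the decoder moves too slowly. See Appendix B. ∎

## 5 Evaluation

We evaluate $\Gamma$ analytically for two model classes beyond linear regression. The proofs are in Appendix D.

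### 5.1 Decision Trees and Forests

**Corollary 6.** *Let $U=\{\pm1\}^p$, let $H$ be the decision trees of depth at most $t$ with leaves $\pm1$, and let $K=\sum_{i\le t}\binom pi$. Then*
$$\Gamma=\min\Big\{\frac{\sqrt{dK}}\epsilon,\ \sqrt{\frac{nd}\epsilon},\ n\Big\}.$$

Averaged forests with leaves in $[-1,1]$ are convex combinations of these trees, so they have the same optimal error.

For primary-key joins, error below $n/88$ requires $n>K/\epsilon^2$. Thus no synopsis scores forests substantially better than publishing all monomials of order at most $t$. Coarser keys change the answer. With $b=n/d$ rows per key, AFM has relative error $O(L^{7/2}/\sqrt{\epsilon b})$, where $L=O(p+2^t\log(2p)+\log(n/\delta))$.

### 5.2 Linear Classifiers

**Corollary 7.** *Fix $p\ge2$. Let $U$ be the cell centers of a regular grid on $[0,1]^p$ with $C_pn$ cells per side, for a large enough constant $C_p$. Let $H$ be the indicators of halfspaces. If $\sqrt d\le\epsilon n$, then*
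$$\mathrm{Opt}=\tilde\Theta_p\left(\min\Big\{n\Big(\frac{\sqrt d}{\epsilon n}\Big)^{\frac2{p+1}},\ \frac{\sqrt d}{\epsilon}(\epsilon n)^{\frac12-\frac1{2p}}\Big\}\right).$$

For primary-key joins with $\epsilon^2n\ge1$, the optimal relative error is $\tilde\Theta_p((\epsilon^2n)^{-1/(p+1)})$.

## 6 Related Works

**Private Joinable Releases.** The problem and trust model come from Saibot [1]. Cook, Shyani and Mishra [2] publish private sketches that support linear queries and optimization over later joins. Ghazi et al. [21] release synthetic data for joins when one curator holds all tables.

**Vertically Partitioned Data.** McGregor et al. [3] prove a square-root lower bound for two-party inner products. Recent works give rates for correlation [4], covariance [5] and linear regression [6]. Each treats a specific statistic, and some cover interaction or pure DP, which we do not.

**Factorization Mechanisms.** The closest characterization is by Edmonds, Nikolov and Ullman [7]. They show that an entrywise approximate $\gamma_2$ norm governs non-interactive local query release. Proposition 3 shows that joinable synopses are strictly more powerful. In the global model, [8, 9] are nearly optimal for average error at every table size. Extracting a factorization from a mechanism was done for data-independent noise in [7] and for unbiased mechanisms in [18]. Theorem 5 needs neither restriction. Its correlation argument is in the style of fingerprinting [16, 17].

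**Iterative Private Algorithms.** The inner loop of LearnSplit is a fractional form of the private greedy covering of Gupta et al. [13]. FitResidual builds on private multiplicative weights [11, 22] and on PREM [12], which obtains relative error by certifying part of the domain and recursing. Lemma A.1 is a form of individual privacy accounting [13, 14]. The new ingredients here are the split cost, the use of these tools to learn a split, and the matching lower bound.

## 7 Conclusions

For finite model classes and one join key, the split cost determines the worst-case RMS error of a one-time $(\epsilon,\delta)$-DP release, up to polylogarithmic factors. Per-key annotations are enough to attain it, provided that their features are learned from the whole table.

Several questions remain. AFM's running time is polynomial in $|U|$ and $|H|$, which may be exponential in the number of attributes. Our lower bound concerns estimating scores, and merely ranking candidates could be easier. Theorem 4 leaves a gap when two or more tables have large noise per key.

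## A AFM Privacy and Accuracy

### A.1 Repeated Selection

**Lemma A.1.** *Consider a bounded number of adaptive selections with scores $c_t(f)+\sum_{\text{rows }x}u_t(f,x)$. Suppose that $c_t$, $u_t$ and the stopping rule depend only on earlier selections. Suppose also that $|u_t|\le1$, and that $\sum_tu_t(f_t,x)^2\le B$ for every $x$ and every sequence of selections $f_t$. If $B\ge2L$ and $\eta=\epsilon/(24\sqrt{2BL})$, the sequence is $(\epsilon/3,\delta/3)$-DP.*

*Proof.* For $|z|\le1/4$, the number $v=e^z-1$ satisfies $|v|\le1.14|z|$ and $v\le z+0.55z^2$. Hence
$$\ln(2-e^z)=\ln(1-v)\ge-v-v^2\ge-z-2z^2.\tag{1}$$

Fix an ordered pair of neighbours that differ in a row with value $x$. Given the past, their selection distributions satisfy $p'_t\propto p_te^{v_t}$, where $v_t=\pm\eta u_t(\cdot,x)$. The privacy loss of step $t$ is
$$\ell_t=-v_t(f_t)+\ln\mathbb E_{p_t}e^{v_t}.$$
Put $\lambda=12L/\epsilon\ge1$ and $z_t=\lambda v_t$. Then $|z_t|\le\sqrt{L/(8B)}\le1/4$ and $2\sum_tz_t(f_t)^2\le L/4$.

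Let $m_t=\mathbb E_{p_t}e^{z_t}$. Jensen's inequality gives $(\mathbb E_{p_t}e^{v_t})^\lambda\le m_t$. With (1),
$$\mathbb E_{p_t}\exp\big(\lambda\ell_t-2z_t(f_t)^2\big)\le(2-m_t)m_t\le1 .$$
The product of these exponentials is thus a supermartingale, and $\mathbb E\exp(\lambda\sum_t\ell_t)\le e^{L/4}$. By Markov's inequality, the total loss exceeds $\epsilon/3$ with probability at most $e^{L/4-4L}\le\delta/3$. ∎

Call a selection with parameter $\eta_i$ *good* if its score is within $\Delta_i$ of the best.

### A.2 Learning the Split

**Lemma A.2.** *LearnSplit is $(\epsilon/3,\delta/3)$-DP and has at most $2L$ rounds. Its output always satisfies*
$$|D_h(x)|\le\tau\le2\epsilon\Gamma/d,\qquad\|\varphi(x)\|_2\le1,\qquad\|\theta_h\|_2\le2\sqrt{2L}\,\epsilon\Gamma/\sqrt d.$$
*If all its selections are good, then for every $h$,*
$$\sum_{(j,x)\in R}\big(D_h(x)^2/\tau+|S_h(x)|\big)=O(L^3\Gamma).\tag{2}$$

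*Proof.* Consider one round, with its own $\alpha$ and $\tau$. We have $1/\epsilon\le\alpha\le2\Gamma$.

*Size of $f_h$.* Before step 2, put $a_1=\sqrt{nd/\epsilon}\,\|D_h\|_{2,\mu}$ and $a_2=n\|S_h\|_{1,\mu}$. Since $a_1+a_2\le\alpha$,
$$n\,\mathbb E_\mu\big[D_h^2/\tau+|S_h|\big]=a_1^2/\alpha+a_2\le\alpha.$$
Moving an entry larger than $\tau$ from $D$ to $S$ does not increase the integrand. So $\mathbb E_\mu f_h\le1/(4\epsilon n)$. After the move, $D_h^2/\tau\le\tau$ and $|S_h|\le1+\gamma_2(F)+\tau$. Each of $1$, $\gamma_2(F)$ and $\tau$ is at most $\epsilon\alpha$, so $0\le f_h\le1$.

*Rounds.* Each update lowers $\mathbb E_\mu g$ by at most $1/(4\epsilon n)$. At the end of the round $\mathbb E_\mu(1-g)\le1/4$, so $|G|\ge|V|/2$. This holds for every sequence of selections. There are therefore at most $1+\log_2|U|\le2L$ rounds.

*Factorization.* Each round has coefficient vectors of norm at most $\epsilon\alpha/\sqrt d$. Give each round its own block of coordinates. Place $\varphi(x)$ in the block of the round that kept $x$, and concatenate the coefficient vectors. This gives the stated norms.

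*Privacy.* A row's contribution to the selected score equals the decrease in $g(x)$. Its contributions lie in $[0,1]$ and sum to at most 1 per round. Lemma A.1 applies with $B=2L$.

*Accuracy.* For the same reason, the selected scores in a round sum to at most $n$. One of them is at most $n/\lfloor\epsilon n\rfloor\le2/\epsilon$. If that selection is good, all scores at that step are at most $2/\epsilon+\Delta_1$, and scores only decrease afterwards. Since $g\ge1/2$ on $G$,
$$\sum_{(j,x)\in R,\ x\in G}\big(D_h(x)^2/\tau+|S_h(x)|\big)\le8\epsilon\alpha(2/\epsilon+\Delta_1)=O(L^2\Gamma).$$
Replacing $\tau$ by its maximum over the rounds only lowers the left side. Summing over rounds proves (2). ∎

### A.3 Fitting the Residual

**Lemma A.3.** *FitResidual is $(\epsilon/3,\delta/3)$-DP. If all its selections are good, then every $f\in\mathcal F$ satisfies*
$$|f(\hat X)-f(X)|\le2\sum_xX(x)f(x)^2+6L\Delta_2 .$$

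*Proof.* A row with value $x\in A$ contributes $f(x)-2f(x)^2$ to the score of $f$. This has magnitude at most $2|f(x)|\le1$, and all other contributions are zero. The value leaves $A$ once $c(x)>2L$, so its squared contributions to selected scores total at most $4(2L+\frac14)\le9L$ per round. There are at most $2L$ rounds, and Lemma A.1 applies with $B=18L^2$.

For accuracy, consider a round that starts with $n'$ rows in $V$. Define
$$\Phi=\sum_{x\in A}\Big[X(x)\ln\frac{X(x)}{w(x)}-X(x)+w(x)\Big].$$
Every term is nonnegative, so removing values from $A$ cannot increase $\Phi$. Initially $\Phi\le n'\ln(n|U|)-n'+1\le L\max\{n',1\}$. Since $\ln(1+u)\ge u-u^2$ for $|u|\le\frac12$, an update with $f$ lowers $\Phi$ by at least
$$\sum_{x\in A}\big[X(f-f^2)-wf\big]=\mathrm{score}(f)+\sum_{x\in A}Xf^2 .$$

A good selection of $f$ has score at least $\Delta_2\ge1$. Hence there are at most $nL$ updates, and the round ends with stop. If $n'\ge1$, the same inequality gives $\sum_{x\in V}X(x)c(x)\le Ln'$. So at most $n'/2$ rows have their values removed from $A$ and pass to the next round. No rows remain after the last round.

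When stop is selected, all scores are at most $3\Delta_2$. Applying this to $f$ and $-f$ gives
$$\Big|\sum_{x\in A}(X-w)f\Big|\le2\sum_{x\in A}Xf^2+3\Delta_2.$$
The final sets $A$ of the rounds are disjoint and cover the supports of $X$ and $\hat X$. Summing over them proves the lemma. ∎

### A.4 Proof of Theorem 2

Each of AFM's three steps is $(\epsilon/3,\delta/3)$-DP given the earlier ones. For steps 2 and 3 we use that a row affects only one key. The work consists of at most $2L$ semidefinite programs, solved to additive accuracy 1, and polynomially many selections.

There are at most $6n^2L^2$ selections, each with at most $3|H|$ candidates. All are good except with probability $18|H|n^2L^2e^{-4L}\le\delta$.

Set $\beta_j(h)=D_h(\hat R_j)-D_h(R_j)-S_h(R_j)$ and $\nu_j(h)=\langle\theta_h,\tilde\varphi_j-\varphi(R_j)\rangle$. When all selections are good, Lemmas A.2 and A.3 give
$$\sum_j|\beta_j(h)|\le\sum_{(j,x)\in R}\big(D_h(x)^2/\tau+|S_h(x)|\big)+12\,d\tau L\Delta_2=O(L^{7/2}\Gamma).$$
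The noise $\nu_j(h)$ has standard deviation $\sigma\|\theta_h\|_2=O(L\Gamma/\sqrt d)$.

For fixed $y$, a Gaussian tail bound and a union bound give $\max_h|\sum_jy_j\nu_j(h)|=O(L^{3/2}\Gamma)$ except with probability $\delta$. On the failure events the clipped answer has error at most $2n$. These events add at most $8\delta n^2\le1\le\Gamma^2$ to the mean squared error. ∎

## B Lower Bound

**Lemma B.1.** *Suppose that distributions $P$ and $P_0$ satisfy the $(\epsilon',\delta')$-DP inequality in both directions, with $\epsilon'\le1$. Then there is a function $\lambda$ with $|\lambda|\le2\epsilon'$ and $\|P-(1+\lambda)P_0\|_1\le2\delta'$.*

*Proof.* Let $p,p_0$ be densities. Take $1+\lambda$ to be $p/p_0$ clipped to $[e^{-\epsilon'},e^{\epsilon'}]$, with $\lambda=0$ where $p_0=0$. The norm equals $\int(p-e^{\epsilon'}p_0)_++\int(e^{-\epsilon'}p_0-p)_+$, and each integral is at most $\delta'$. ∎

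We now prove Theorem 5. Averaging over the decoder's coins and clipping do not increase RMS error. So assume that $a$ is deterministic and $|a|\le n$. Fix a distribution $\mu$ on $U$.

**Step 1: A random table.** Put
$$b=\lfloor n/d\rfloor,\qquad r=\min\{b,\lfloor1/\epsilon\rfloor\},\qquad m=\lfloor b/r\rfloor,\qquad N=md.$$
Then $n/4\le Nr\le n$. Give each key $m$ slots, and let $j(i)$ be the key of slot $i$. Each slot independently draws $\omega_i=(x_i,s_i)$, where $x_i\sim\mu$ and $s_i$ is an independent uniform sign. The table $R$ contains $r$ copies of $(j(i),x_i)$ for each slot with $s_i=1$. Let $Z=M(R)$.

**Step 2: The features.** Fix a slot $i$ and the other slots $\omega_{-i}$. Let $P_x$ be the law of $Z$ when $\omega_i=(x,1)$, and let $P_0$ be its law when $s_i=-1$. Group privacy and Lemma B.1 give functions $\lambda_x(i,\omega_{-i},z)$ with
$$|\lambda_x|\le2r\epsilon,\qquad\|P_x-(1+\lambda_x)P_0\|_1\le6r\delta.\tag{3}$$
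Regard $\varphi(x)=\lambda_x$ as a vector in the $L_2$ space where $i$ is uniform, $\omega_{-i}$ is drawn as above, and $z\sim P_0$. Then $\|\varphi(x)\|\le2r\epsilon$. These features do not depend on $h$.

Define the set of test functions on the support of $\mu$ by
$$\mathcal B=\{\Psi:\ |\Psi|\le1,\ \mathbb E_\mu\Psi^2\le d/(\epsilon n)\},$$
and put $\varphi_\Psi=\mathbb E_{x\sim\mu}\Psi(x)\varphi(x)$. Either $m=1$, or $r\ge1/(2\epsilon)$ and so $m\le2\epsilon n/d$. In both cases $m\,\mathbb E_\mu\Psi^2\le2$ on $\mathcal B$.

**Step 3: A correlated request.** Fix $h\in H$ and $\Psi\in\mathcal B$. Let $Y_j=\sum_{i:j(i)=j}s_i\Psi(x_i)$, and let $\bar Y_j$ be $Y_j$ clipped to $[-T,T]$. For $t\in[0,1]$, given $(\omega,Z)$, draw independent signs $y_j$ with means $p_j=t\bar Y_j/(2T)$.

Let $e=a(Z,h,y)-Q_{h,y}(R)$. Given $\omega$, the request is independent of $Z$. Hence $\mathbb E_te^2\le\alpha^2$ for every $t$.

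For a function $u$ of $y$, let $\partial_ju$ be half the difference between its values at $y_j=1$ and $y_j=-1$, averaged over the other signs given $(\omega,Z)$. Put
$$a_j=\partial_ja,\qquad e_j=\partial_je=a_j-h(R_j).$$
Then $|a_j|\le n$, and $a_j$ is a function of $Z$ and the slots of the *other* keys.

Given $(\omega,Z)$, the variables $(y_j-p_j)/\sqrt{1-p_j^2}$ are orthonormal, and $e$ has coefficient $e_j\sqrt{1-p_j^2}$ on the $j$th. Since $|p_j|\le\frac12$, Bessel's inequality gives
$$\sum_j\mathbb E\,e_j^2\le\tfrac43\alpha^2.\tag{4}$$

The law of $(\omega,Z)$ does not depend on $t$, and $\mathbb E[e\mid\omega,Z]$ is multilinear in the $p_j$. Therefore
$$\frac{d}{dt}\mathbb E_te=\frac1{2T}\sum_j\mathbb E[\bar Y_je_j].$$
Since $|\mathbb E_te|\le\alpha$ throughout, the mean value theorem gives a $t$ with $|\sum_j\mathbb E[\bar Y_je_j]|\le4T\alpha$. Fix this $t$.

If $T=n/d$, then $|Y_j|\le m\le T$ and nothing is clipped. Otherwise $T=\ln(8d)>2$. Using $u^2\le e^u$ for $u\ge0$, and $\cosh u\le1+0.55u^2$ for $|u|\le1$, we get
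$$\mathbb E(Y_j-\bar Y_j)^2\le\mathbb E\exp(|Y_j|-T)\le\frac{2(\mathbb E_\mu\cosh\Psi)^m}{8d}\le\frac{2\exp(1.1)}{8d}\le\frac1d .$$
By Cauchy–Schwarz and (4), removing the clipping changes the sum by at most $\sqrt{4/3}\,\alpha\le T\alpha$. In both cases,
$$\Big|\sum_j\mathbb E[Y_je_j]\Big|\le5T\alpha.\tag{5}$$

**Step 4: What the decoder can see.** For a slot $i$ with key $j$, define
$$g_i=e_j+r\,\mathbf 1[s_i=1]\,h(x_i).$$
The added term cancels slot $i$'s contribution to $h(R_j)$. So $g_i$ is a function of $(Z,\omega_{-i})$ alone, and $|g_i|\le2n$. Multiplying by $s_i\Psi(x_i)$ and summing over slots gives
$$\frac{Nr}2\,\mathbb E_\mu[h\Psi]=\sum_i\mathbb E[s_i\Psi(x_i)g_i]-\sum_j\mathbb E[Y_je_j].\tag{6}$$

Let $\kappa_i^2=\mathbb E_{\omega_{-i}}\mathbb E_{P_0}\,\varphi_\Psi(i,\omega_{-i},Z)^2$, so that $\sum_i\kappa_i^2=N\|\varphi_\Psi\|^2$. By (3) and Cauchy–Schwarz,
$$\begin{aligned}\mathbb E[s_i\Psi(x_i)g_i]&=\tfrac12\,\mathbb E_{\omega_{-i}}\mathbb E_{x\sim\mu}\Psi(x)\big(\mathbb E_{P_x}g_i-\mathbb E_{P_0}g_i\big)\\&\le\tfrac12\,\mathbb E_{\omega_{-i}}\mathbb E_{P_0}[g_i\varphi_\Psi]+6nr\delta\\&\le\tfrac12\,\kappa_i\,\mathbb E[g_i^2\mid s_i=-1]^{1/2}+6nr\delta.\end{aligned}$$
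When $s_i=-1$ we have $g_i=e_{j(i)}$, so the conditional moment is at most $2\,\mathbb E e_{j(i)}^2$. By (4), these moments sum to at most $8m\alpha^2/3$. Applying Cauchy–Schwarz over the slots,
$$\sum_i\mathbb E[s_i\Psi(x_i)g_i]\le m\sqrt d\,\alpha\|\varphi_\Psi\|+6n^2\delta .$$
Combining this with (5), (6) and $Nr\ge n/4$, every $h\in H$ and $\Psi\in\mathcal B$ satisfy
$$\mathbb E_\mu[h\Psi]\le\frac{2\alpha}{r\sqrt d}\|\varphi_\Psi\|+\zeta,\qquad\zeta=\frac{40T\alpha+48n^2\delta}{n}.\tag{7}$$

**Step 5: Duality.** Let $\Theta$ be the ball of radius $2\alpha/(r\sqrt d)$ in the span of the vectors $\varphi(x)$. Inequality (7) says that
$$\max_{\Psi\in\mathcal B}\ \min_{\theta\in\Theta}\ \mathbb E_\mu\big[(h-\langle\theta,\varphi\rangle)\Psi\big]\le\zeta .$$
Both sets are compact, convex and finite-dimensional. By the minimax theorem, one $\theta_h\in\Theta$ works for all $\Psi$. Put $F_h=\langle\theta_h,\varphi\rangle$. Then $\gamma_2(F)\le4\epsilon\alpha/\sqrt d$.

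The set $\mathcal B$ is the intersection of an $L_\infty$ ball and an $L_2$ ball. Its support function is the infimal convolution of theirs. So we can write $h-F_h=D_h+S_h$ with
$$\sqrt{d/(\epsilon n)}\,\|D_h\|_{2,\mu}+\|S_h\|_{1,\mu}\le\zeta .$$
This split has cost at most $4\alpha+n\zeta\le44T\alpha+\frac12$. Since $\mu$ was arbitrary and $\Gamma\ge1$, we conclude that $\Gamma\le88T\alpha$. ∎

## C Comparison and Several Tables

### C.1 Proof of Proposition 3

**Upper bound.** Fix $\mu$ and $v\in(0,1]$. Call a point heavy if its mass is at least $v^2/4$, and light otherwise. There are at most $4/v^2$ heavy points. Call a line heavy if its light points have total mass at least $v$.

There are at most $2/v$ heavy lines. Indeed, two lines share at most one point, so $s=\lceil2/v\rceil$ heavy lines would cover mass at least $sv-\binom s2v^2/4\ge2-\frac34>1$.

Let $F$ agree with $W$ on heavy points and heavy lines, and vanish elsewhere. A matrix with entries in $[-1,1]$ and $s$ nonzero rows, or $s$ nonzero columns, has $\gamma_2\le\sqrt s$. Thus $\gamma_2(F)\le2/v+\sqrt{2/v}\le4/v$. With $S=W-F$, the cost is at most $4\sqrt n/(\epsilon v)+nv$. Taking $v=(\epsilon^2n)^{-1/4}$ gives $\Gamma\le5n^{3/4}/\sqrt\epsilon$. If $\epsilon^2n<1$, this already follows from $\Gamma\le n$. Now apply Theorem 2.

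**Lower bound.** Let $y$ be all ones, and give each key one independent value. We compare values drawn uniformly from a line $h$ with values drawn uniformly from the plane.

Every nontrivial character of $\mathbb F_q^2$ is constant along exactly one of the $q+1$ directions, and averages to zero along the others. Hence, for a uniformly random line $h$ and any function $f$,
$$\mathbb E_h\big(\mathrm{avg}_hf-\mathrm{avg}_Uf\big)^2=\mathrm{Var}(f)/(q+1).$$

Fix the public randomness and a key. Apply Lemma B.1 with $P_0$ the output law for an empty key, and then apply the identity to $x\mapsto\lambda_x(z)$. The two output laws for this key have total variation distance at most $\epsilon/\sqrt q+2\delta$, on average over $h$. Sum over keys and average over the public randomness. For some line $h$, the two synopses then have distance at most $0.12$.

The score of $h$ is $n$ in the first case. In the second case it exceeds $n/2$ with probability at most $2/q\le0.02$. If the RMS error were at most $n/10$, the error would reach $n/4$ with probability at most $0.16$. The answer would exceed $3n/4$ with probability at least $0.84$ in the first case and at most $0.18$ in the second. This contradicts the distance bound. ∎

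### C.2 Proof of Theorem 4

**Lower bound.** For each $i\ge2$, fix $h_i$ and $x_i$ with $|h_i(x_i)|=1$. Given $y\in\{0,1\}^d$, let table $i$ have $b_i$ copies of $x_i$ at each key with $y_j=1$. A decoder can simulate these synopses itself, and the resulting query is $\pm(P/b_1)Q_{h_1,y}(R^1)$.

A sign vector is a difference of two such vectors. So RMS error $\alpha$ for $k$ tables gives a joinable synopsis of $R^1$ with error $2\alpha b_1/P$ on sign requests. Theorem 5 gives the bound.

**Upper bound.** Each owner runs AFM. Owner $i$ clips its annotations to $[-B_i,B_i]$, where $B_i$ is $b_i$ plus $2\sqrt L$ times its largest noise standard deviation. Thus $B_i/b_i=O(L^{3/2})(1+\rho_i/\sqrt d)$.

Except with probability $\delta$, all values $h_i(R^i_j)+\nu_j(h_i)$ lie in this interval. Clipping then replaces each $\beta_j$ by a number of no larger magnitude.

Write $u^i_j=h_i(R^i_j)$, and let $\hat u^i_j$ be the clipped annotation. The decoder returns $\sum_j\prod_i\hat u^i_j$, clipped to $[-Pd,Pd]$. Before this last clipping, its error is
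$$\sum_i\sum_j\Big(\prod_{l<i}u^l_j\prod_{l>i}\hat u^l_j\Big)(\hat u^i_j-u^i_j).$$
The weights in term $i$ are independent of owner $i$'s coins, and are bounded by $\prod_{l<i}b_l\prod_{l>i}B_l$. By Theorem 2, except with probability $3\delta$, this term is at most
$$O(L^{7/2})\,P\rho_i\prod_{l>i}(B_l/b_l)$$
in magnitude. Summing over $i$ gives the stated bound. The failure events add at most $2Pd\sqrt{3k\delta}=O_k(P/b_1)=O_k(P\rho_1)$ to the RMS error. ∎

## D Model Classes

### D.1 Proof of Corollary 6

A tree of depth $t$ is a linear combination of the $K$ parities of degree at most $t$. By Parseval's identity, its coefficient vector has norm 1. Hence $\gamma_2(W)\le\sqrt K$. Putting all of $W$ into $F$, $D$ or $S$ gives the upper bound.

For the lower bound, let $\mu$ be uniform. Each of these parities $\chi$ belongs to $H$. If $F_h=\langle\theta_h,\varphi\rangle$ with $\|\varphi(x)\|_2\le1$, Bessel's inequality gives $\sum_\chi\|\mathbb E_\mu[\chi\varphi]\|_2^2\le1$. Averaging the identity $\mathbb E_\mu[\chi(F_\chi+D_\chi+S_\chi)]=1$ over $\chi$ yields
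$$1\le\frac{\gamma_2(F)}{\sqrt K}+\max_h\big(\|D_h\|_{2,\mu}+\|S_h\|_{1,\mu}\big).$$
After multiplying by the claimed minimum, the right side is at most the cost of the split. ∎

### D.2 Proof of Corollary 7

Constants in this proof depend on $p$. For $v\in[1/n,1]$, define
$$A(v)=\frac{\sqrt d}\epsilon\,v^{-(p-1)/2},\qquad B(v)=\min\big\{nv,\sqrt{ndv/\epsilon}\big\}.$$
We show that
$$\Omega\big(\min\{A(v),B(v)\}\big)\le\Gamma\le O(\log2n)\big(A(v)+B(v)\big).\tag{8}$$
The two functions agree at
$$v=\max\big\{(\sqrt d/(\epsilon n))^{2/(p+1)},\ (\epsilon n)^{-1/p}\big\}\in[1/n,1].$$
Their common value is the minimum in the corollary. Since $L=O(\log(n/\delta))$ here, (8) and Theorem 1 finish the proof.

**Upper bound.** We use chaining, as in [20]. The packing lemma [19, Chapter 5] implies that, under any $\mu$, halfspaces in $\mathbb R^p$ have an $L_1(\mu)$ cover of radius $2^{-i}$ consisting of $O(2^{ip})$ halfspaces.

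Take these covers for $0\le i\le I=\lceil\log_2(1/v)\rceil$. Link each member to a nearest member of the previous cover, and link level 0 to the zero function. Use the differences along the links as features. Level $i$ has $O(2^{ip})$ features, each with mean square $O(2^{-i})$. Hence $\mathbb E_\mu\|\varphi\|_2^2=O(v^{1-p})$. Every $h$ agrees, outside mass $v$, with a halfspace that is a sum of $I+1$ features.

By Markov's inequality, $\|\varphi(x)\|_2^2=O(v^{1-p})$ on a set of mass at least $1/2$. Use the approximation there, and repeat with $\mu$ conditioned on the rest. After at most $I$ repetitions, the remaining mass is at most $v$, and we set $F=0$ on it.

Placing the repetitions in separate coordinate blocks gives $\gamma_2(F)=O((I+1)v^{-(p-1)/2})$. Each residual $h-F_h$ takes values in $\{0,\pm1\}$ and is nonzero on mass at most $3v$. Assigning the residuals to $D$ or to $S$, whichever is cheaper, proves the upper bound in (8).

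**Lower bound.** Let $\mu$ be uniform, and extend functions on $U$ to the cube so that they are constant on cells. On $[-1,1]$, let $\psi$ be $\mathbf 1[s>0]$ minus its $L_2$ projection onto the polynomials of degree below $p$. Set $\psi=0$ elsewhere. Then $\psi$ is bounded and $\int_0^1\psi=\int\psi^2>0$. Its vanishing moments give $|\hat\psi(\xi)|=O(\min\{1,|\xi|^p\})$, so $|\hat\psi(\xi)|^2=O(|\xi|^{p-1})$.

Draw a uniform unit vector $u$ and a uniform $t\in[-p-1,p+1]$. Let $h\in H$ be the halfspace $\langle u,x\rangle>t$, and put $\Psi(x)=\psi((\langle u,x\rangle-t)/v)$ on the cube. Integrating over $t$ for each fixed $x$ gives
$$\mathbb E\langle h,\Psi\rangle=\Omega(v),\qquad\mathbb E\|\Psi\|_2^2=O(v),\qquad\|\Psi\|_\infty=O(1).$$
In the first estimate, rounding $x$ to its cell center costs $O(1/(C_pn))$, which is absorbed when $C_p$ is large.

For $f$ supported on the cube, the Fourier transform of $t\mapsto\langle f,\Psi\rangle$ has modulus $v|\hat\psi(v\xi)||\hat f(\xi u)|$. Plancherel's theorem and polar coordinates give
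$$\mathbb E\langle f,\Psi\rangle^2\le O(v^{p+1})\iint|\hat f(\xi u)|^2|\xi|^{p-1}\,d\xi\,du=O(v^{p+1})\|f\|_2^2 .$$
Applying this to each coordinate of $\varphi$ shows that $\mathbb E|\langle F_h,\Psi\rangle|=O(v^{(p+1)/2})\gamma_2(F)$. For a split of cost $\alpha$, expanding $h=F_h+D_h+S_h$ therefore gives
$$v\le O\Big(v^{(p+1)/2}\,\frac{\epsilon\alpha}{\sqrt d}+\frac{\sqrt v\,\alpha}{\sqrt{nd/\epsilon}}+\frac\alpha n\Big)=O\Big(\frac{v\,\alpha}{\min\{A(v),B(v)\}}\Big).$$
This is the lower bound in (8). ∎
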